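\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\top}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MI}{\mathbf{MI}}
\newcommand{\VI}{\mathbf{VI}}
\newcommand{\MSPE}{\mathbf{MSPE}}
\newcommand{\RSS}{\mathbf{RSS}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rmric}{RMRIC}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Misspecified regressions with unit roots: the prediction error to
second order and an efficient information criterion}
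\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Misspecification-Resistant Information Criterion (MRIC) of Hsu, Ing and
Tong, and its vectorial version due to D\'iaz Rubio, Giannerini and Goracci,
rest on a second-order expansion of the mean squared prediction error of
stationary regressions. We obtain the expansion for misspecified multivariate
regressions with nonstationary predictors. The series are linear processes
whose i.i.d.\ innovations have all moments and a mildly smooth law, and the
regression error has short memory. Subject to regularity conditions, the
predictors may combine stationary series, polynomial trends and series
integrated of any real order at least one, at any frequencies, with or without
cointegration. The endogeneity bias of least squares is known to persist in
the limit law of the estimator. We prove that it cancels from the $n^{-1}$
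term of the prediction error: one step ahead, a nonstationary direction of
order $d$ costs $2d/n$ times the error covariance matrix, however it is
correlated with the error. The order one is a sharp boundary. For
$1/2<d<1$, endogeneity produces a negative term of order $n^{1-2d}$.
We also show that the MRIC can select the wrong model under unit roots, and we
construct a criterion that is asymptotically efficient for every matrix norm
when no order lies in $(1/2,1)$. It uses no knowledge of integration orders or
cointegrating relations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster usually chooses among a few models, none of which generated the
data. Hsu, Ing and Tong \cite{HIT} gave this problem a precise solution for
stationary series. They wrote the mean squared prediction error (MSPE) of a
possibly misspecified regression as a misspecification index plus $n^{-1}$
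times a variability index. Their Misspecification-Resistant Information
Criterion (MRIC) ranks the candidates by the first index and resolves ties by
the second. D\'iaz Rubio, Giannerini and Goracci \cite{DGG} carried this
approach to a vector response with one predictor, and Huang, Ing and Yu
\cite{HIY} allowed conditional heteroscedasticity. All three papers assume
stationarity. Yet interest rates and inflation, the application suggested in
\cite{DGG}, are often modelled as integrated and cointegrated series.

For integrated predictors, the second-order results known to us require a
model that is correct, at least in the limit. Ing \cite{Ing01} found that
estimating the coefficient of a random walk adds $2\sigma^2/n$ to the MSPE,
twice the stationary cost. Ing and Sin \cite{IS} treated one integrated
regressor with serially independent errors. Ing, Lin and Yu \cite{ILY}
obtained multistep expansions and efficient criteria for autoregressions with
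a unit root, with the true model among the candidates. In \cite{ISY} the
autoregressive order diverges, so that the misspecification vanishes. See
\cite{HITs} for recent work on selection with general unit roots.

A fixed misspecified model raises a different difficulty. Its error is
serially correlated and is correlated with the integrated predictors. The
least squares estimator then has a bias as large as its standard deviation,
and its limit law depends on the whole cross-covariance sequence
\cite{PD,PH}. In addition, the estimator is correlated with the future error.
Each effect contributes to the MSPE at order $n^{-1}$, so one expects a
variability index made of Brownian functionals and nuisance parameters.

Our main result is that these contributions cancel. We work with linear
processes and a short-memory regression error, under the conditions of
Section~\ref{sec:dec}. Suppose, for instance, that the predictors are
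integrated of orders $d_1,\dots,d_m\ge1$ and are not cointegrated. Then the
one-step MSPE matrix is
\begin{equation}\label{eq:intro}
 \MSPE_1=\Big(1+\frac{2(d_1+\dots+d_m)}{n}\Big)\MI_1+o(n^{-1}),
\end{equation}
where $\MI_1$ is the covariance matrix of the regression error. Neither serial
correlation nor endogeneity appears. Theorem~\ref{thm:dec} gives the general
formula, which covers every horizon, cointegration, seasonal unit roots,
trends and stationary predictors. It also shows that the cancellation fails
for orders in $(1/2,1)$ and identifies the term that takes over.

The moment estimator used in \cite{HIT,DGG} counts each nonstationary
direction once instead of $2d$ times. As a result the MRIC can choose the
worse model with probability tending to one. We replace it by an estimator
built from recursive forecast errors and obtain an asymptotically efficient
criterion. In particular, for a nonexplosive VARMA system with polynomial mean
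and innovations as above, we solve the selection problem of \cite{HIT} for
every finite family of regressions with intercept, provided that they are not
all spurious.

Several ingredients have a history. Least squares recursions and the
log-determinant of the design were used by Lai and Wei \cite{LW} and Wei
\cite{Wei87,Wei92} to study accumulated errors; see also \cite{Ris}, and
\cite{AW} for pathwise versions. The weights $2$ for a random walk and $3$ for
a linear trend occur in the bounds of Ploberger and Phillips \cite{PP}. Such
results concern sums over the forecast origins and do not determine the MSPE
at a given origin. Our main step is to prove that the suitably scaled MSPE at
a single origin has a limit under misspecification. The recursion then
identifies that limit, and no Brownian expectation has to be evaluated.

Section~\ref{sec:not} fixes the notation and recalls the stationary theory.
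Section~\ref{sec:main} states the results: the decomposition in
Section~\ref{sec:dec}, the estimators in Section~\ref{sec:est} and efficiency
in Section~\ref{sec:eff}. Section~\ref{sec:ex} gives two examples. The proofs
are in Section~\ref{sec:proofs}, and Appendix~\ref{app} contains three
technical lemmas.

\section{Notation and preliminaries}\label{sec:not}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$
for the Frobenius norm, and $\norm{X}_q=(\E\norm{X}^q)^{1/q}$. The statement
$X_n=O_L(c_n)$ means that $\limsup_n\norm{X_n}_q/c_n<\infty$ for every finite
$q$. The letter $C$ denotes constants that do not depend on $n$.

The response $y_t$ has dimension $w$, the predictor $x_t$ has dimension $m$,
and the horizon $h\ge1$ is fixed. The forecasting model is
\begin{equation}\label{eq:model}
 y_{t+h}=Bx_t+\eps_t,\qquad t\ge1.
\end{equation}
It may be misspecified, in that $\eps_t$ may be predictable at time $t$. From
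the first $t$ pairs $(x_j,y_{j+h})$ we compute
\[
 V_t=\sum_{j=1}^t x_jx_j\T,\qquad
 \hat B_t=\Big(\sum_{j=1}^t y_{j+h}x_j\T\Big)V_t^{-1},
\]
\[
 \RSS_t=\sum_{j=1}^t(y_{j+h}-\hat B_tx_j)(y_{j+h}-\hat B_tx_j)\T .
\]
Under our assumptions $V_t$ is almost surely invertible from some fixed index
on. At time $n$ there are $N=n-h$ complete pairs. Thus the error of the
forecast made at time $t$, and the MSPE matrix at time $n$, are
\[
 e_t=y_{t+h}-\hat B_{t-h}x_t,\qquad \MSPE_h=\E[e_ne_n\T].
\]

\subsection{The MRIC for stationary models}

For stationary series with $\E[x_t\eps_t\T]=0$, the decomposition
\begin{equation}\label{eq:dec}
 \MSPE_h=\MI_h+n^{-1}\{\VI_h+o(1)\},\qquad
 \VI_h=\bC_{h,0}+\sum_{s=1}^{h-1}(\bC_{h,s}+\bC_{h,s}\T),
\end{equation}
was obtained under regularity conditions in \cite{HIT} for $w=1$ and in
\cite{DGG} for $m=1$. In our notation, $\MI_h=\E[\eps_t\eps_t\T]$,
$\bC_{h,s}=\E[(x_t\T R^{-1}x_{t-s})\eps_t\eps_{t-s}\T]$ and
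$R=\E[x_tx_t\T]$. The vectorial criterion of \cite{DGG} is
\begin{equation}\label{eq:old}
 \lVert\widehat{\MI}_h\rVert+\frac{\alpha_n}{n}\lVert\widetilde{\VI}_h\rVert,
 \qquad \widehat{\MI}_h=N^{-1}\RSS_N,
\end{equation}
where
\begin{equation}\label{eq:pen}
 \alpha_n/\sqrt n\to\infty,\qquad \alpha_n/n\to0 .
\end{equation}
Here $\widetilde{\VI}_h$ is the method-of-moments estimator. For $h=1$, with
$\hat\eps_t=y_{t+1}-\hat B_Nx_t$, it reads
\begin{equation}\label{eq:mom}
 \widetilde{\VI}_1=\sum_{t=1}^N(x_t\T V_N^{-1}x_t)\,\hat\eps_t\hat\eps_t\T .
\end{equation}

\section{A nonstationary extension of the MRIC framework}\label{sec:main}

\subsection{Decomposition of the MSPE matrix}\label{sec:dec}

Let $\{\eta_t\}_{t\in\mathbb Z}$ be i.i.d.\ random vectors with mean zero and
identity covariance matrix. We suppose that
\begin{equation}\label{eq:lin}
 x_t=\mu_t+\sum_{k=0}^{t-1}\Psi_k\eta_{t-k},\qquad
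 \eps_t=\sum_{k=-h}^{t-1}\Phi_k\eta_{t-k},
\end{equation}
with nonrandom $\mu_t,\Psi_k,\Phi_k$, and we set $\Psi_k=0$ for $k<0$. The
coefficients $\Phi_k$ with $k\ge0$ describe the misspecification.

\begin{assumptions}\leavevmode
\begin{itemize}
\item[(C1)] All moments of $\eta_1$ are finite. For some $\gamma\in(0,1]$,
$\Pr(|v\T\eta_1-c|\le\delta)\le C\delta^\gamma$ for all unit vectors $v$, all
$c\in\mathbb R$ and all $\delta>0$.

\item[(C2)] $\sum_k|k|\norm{\Phi_k}<\infty$.

\item[(C3)] After a fixed nonsingular linear transformation,
$x_t=(u_t\T,z_t\T)\T$, where either block may be absent and the following
hold.

1. The block $u_t$ has mean zero, and its coefficients satisfy
\[
 \sum_k k\norm{\Psi^u_k}<\infty,\qquad
 R:=\sum_k\Psi^u_k(\Psi^u_k)\T\succ0,\qquad
 \sum_k\Psi^u_k\Phi_k\T=0 .
\]

2. A component $z_{t,i}$ may be the constant $1$, in which case we set
$d_i=1/2$, $a_i=0$ and $\nu_i=1$. Every other component has an order
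$d_i>1/2$, and its row $\psi_{k,i}\T$ of $\Psi_k$ and its mean satisfy
\[
 \psi_{k,i}=k^{d_i-1}\{a_i(k)+o(1)\},\qquad
 \mu_{t,i}=t^{d_i-1/2}\{\nu_i+o(1)\}.
\]
Here $a_i(k)=\sum_{\theta\in\Theta}a_{i,\theta}e^{\ii k\theta}$ is real, and
$\Theta\subset(-\pi,\pi]$ is finite, contains $0$ and is symmetric modulo
$2\pi$. Among components of the same order, the pairs $(a_i(\cdot),\nu_i)$ are
linearly independent.

\item[(C4)] The matrices $G_n=\sum_{k<n}\Psi_k\Psi_k\T$ satisfy
$G_{2n}\preceq CG_n$ for all large $n$.
\end{itemize}
\end{assumptions}

Least squares forecasts are invariant under the transformation in (C3), so it
need not be known. Stationary cointegrating combinations belong to $u_t$. The
last identity in (C3).1 says that the coefficient of $u_t$ is the population
projection coefficient. No orthogonality is imposed between $z_t$ and
$\eps_t$. A random walk has order $1$, while a linear trend and a random walk
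with drift have order $3/2$. Unlike \cite{DGG}, we do not assume moment bounds
for the inverse design matrix; they are proved in Lemma~\ref{lem:inv}.

\begin{remark}\label{rem:doubling}
Condition (C4) follows from (C3) if, among the nondeterministic components of
each order, the functions $a_i(\cdot)$ alone are linearly independent. Indeed,
delete the zero rows and columns of $G_n$, and divide row and column $i$ of
the $z$ block by $n^{d_i-1/2}$. The result converges to a block diagonal matrix.
Its blocks are $R$ and the Gram matrix in $L^2[0,1]$ of the independent
functions $r^{d_i-1}(a_{i,\theta})_{\theta\in\Theta}$. This limit is positive
definite, and (C4) follows. For VARMA systems see
Proposition~\ref{prop:varma}.
\end{remark}

Let $u_t^\circ$ and $\eps_t^\circ$ be the stationary processes obtained by
extending the sums in \eqref{eq:lin} to $k=\infty$. Define
\[
 \Gamma_s=\E[\eps_0^\circ(\eps_{-s}^\circ)\T],\qquad \MI_h=\Gamma_0,\qquad
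 d_*=\min\big(\{1\}\cup\{d_i:d_i>1/2\}\big).
\]
Thus $d_*=1$ exactly when no order lies in $(1/2,1)$. Let $\Lambda$ be the
matrix whose $i$-th row is
$\sum_k\psi_{k,i}\T\Phi_k\T=\lim_t\E[z_{t,i}\eps_t\T]$ if $d_i=d_*$, and zero
otherwise.

To describe the limiting design, take independent standard Brownian motions
$W_\theta$, $\theta\in\Theta\cap[0,\pi]$, of the same dimension as $\eta_t$.
They are real for $\theta\in\{0,\pi\}$. Otherwise they are circular complex,
with $\E[W_\theta(1)W_\theta(1)^*]=I$, and $W_{-\theta}=\overline{W_\theta}$.
Put
\[
 Z_{\theta,i}(r)=\nu_ir^{d_i-1/2}1_{\{\theta=0\}}
   +\int_0^r(r-v)^{d_i-1}a_{i,\theta}\T\,dW_\theta(v),
\]
\[
 \cV=\sum_{\theta\in\Theta}\int_0^1Z_\theta(r)Z_\theta(r)^*\,dr,\qquad
 \zeta_s=\sum_{\theta\in\Theta}e^{-\ii s\theta}Z_\theta(1),\qquad
 \kappa_s=\E[\zeta_0\T\cV^{-1}\zeta_s].
\]
The quantities $\cV,\zeta_s,\kappa_s$ are real and do not involve the
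regression error. We say that $z_{t,i}$ has the \emph{single frequency}
$\theta_i\in[0,\pi]$ if $Z_{\theta,i}=0$ for all $\theta\ne\pm\theta_i$.

\begin{theorem}\label{thm:dec}
Assume \eqref{eq:lin} and (C1)--(C4).
\begin{itemize}
\item[(i)] If $d_*=1$, then \eqref{eq:dec} holds with
\begin{equation}\label{eq:C}
 \bC_{h,s}=\E\big[\{(u_0^\circ)\T R^{-1}u_{-s}^\circ\}\,
   \eps_0^\circ(\eps_{-s}^\circ)\T\big]+\kappa_s\Gamma_s .
\end{equation}
\item[(ii)] We have $\kappa_0=2\sum_id_i$. If every component $z_{t,i}$ has a
single frequency $\theta_i$, then $\kappa_s=2\sum_id_i\cos(s\theta_i)$ for all
$s$.
\item[(iii)] If $d_*<1$, then
\[
 n^{2d_*-1}(\MSPE_h-\MI_h)\longrightarrow
 -(2-2d_*)\,\Lambda\T\E[\cV^{-1}]\Lambda .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Without $z_t$, part (i) is the formula of \cite{HIT,DGG}. If all frequencies
are zero, the block $z_t$ adds $2(\sum_id_i)\sum_{|s|<h}\Gamma_s$ to $\VI_h$.
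For a correct autoregression with one unit root, this is the first term in
\cite[Theorem~2.3]{ILY}. In that case $\Gamma_s=0$ for $|s|\ge h$, and the
error is orthogonal to the predictors. Part (i) shows that the formula remains
true when both properties fail.
\end{remark}

\begin{remark}
The limit in (iii) is nonzero whenever $\Lambda\ne0$, so the condition $d_*=1$
in (i) cannot be dropped. In this range the bias dominates the estimation
error, as is known from fractional cointegration \cite{RM}. The sign in (iii)
shows that this bias helps prediction: in total mean square, the fitted
coefficient eventually forecasts better than $B$ itself.
\end{remark}

\subsection{The recursive MRIC and consistent estimation}\label{sec:est}

Choose integers $n_0\to\infty$ with $n/n_0\to\infty$, for example
$n_0=\lfloor\sqrt n\rfloor$. We estimate $\VI_h$ by the gap between
out-of-sample and in-sample errors:
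\begin{equation}\label{eq:VIhat}
 \widehat{\VI}_h=\frac{1}{\log(N/n_0)}
 \Big\{\sum_{t=n_0+1}^Ne_te_t\T-\RSS_N+\RSS_{n_0}\Big\}.
\end{equation}
This is in the spirit of Wei's comparison of predictive least squares with
the residual sum of squares \cite{Wei92}. Let $\cN$ be any norm on $w\times w$
matrices, such as the spectral norm or the trace norm. With $\alpha_n$ as in
\eqref{eq:pen}, the \emph{recursive MRIC} is
\begin{equation}\label{eq:crit}
 \rmric_h=\cN\Big(\widehat{\MI}_h+\frac{\alpha_n}{n}\widehat{\VI}_h\Big).
\end{equation}

\begin{theorem}\label{thm:est}
Assume \eqref{eq:lin}, (C1)--(C4) and $d_*=1$. Then
\[
 \widehat{\MI}_h=\MI_h+O_p(n^{-1/2}),\qquad \widehat{\VI}_h=\VI_h+o_p(1).
\]
In contrast, for $h=1$ the moment estimator \eqref{eq:mom} satisfies
\[
 \widetilde{\VI}_1=\VI_1-\sum_i(2d_i-1)\,\MI_1+o_p(1).
\]
\end{theorem}

\subsection{Asymptotic efficiency}\label{sec:eff}

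Consider $K$ candidate predictor vectors for the same response, indexed by
$\ell$. The best candidates, up to an error $o(n^{-1})$, form the set
\[
 M_2=\Big\{\ell:\ \cN(\MSPE_h(\ell))
   =\min_{1\le k\le K}\cN(\MSPE_h(k))+o(n^{-1})\Big\}.
\]

\begin{definition}
A criterion that selects $\hat\ell_h$ is asymptotically efficient if
$\Pr(\hat\ell_h\in M_2)\to1$.
\end{definition}

\begin{remark}
For $w=1$ this is the definition of \cite{HIT}. In \cite{DGG}, ties in
$\norm{\MI_h}$ are resolved by $\norm{\VI_h}$. However, the coefficient of
$n^{-1}$ in $\cN(\MSPE_h)$ is the derivative of $\cN$ at $\MI_h$ in the
direction $\VI_h$, which in general differs from $\cN(\VI_h)$. This is why
\eqref{eq:crit} takes the norm of the sum.
\end{remark}

In practice one does not know whether a candidate has a short-memory error.
The next result settles this for the system
\begin{equation}\label{eq:varma}
 X_t=p(t)+\sum_{k=0}^{t-1}\Xi_k\eta_{t-k},\qquad
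 \sum_{k\ge0}\Xi_kz^k=A(z)^{-1}A_1(z).
\end{equation}
Here $p$ is a vector polynomial, $X_t=p(t)$ for $t\le0$, and $A,A_1$ are matrix
polynomials with $\det A(z)\ne0$ for $|z|<1$. Roots on the unit circle may have
any location and multiplicity. The response $y_t$ is a subvector of $X_t$.

An \emph{admissible} candidate consists of an intercept and finitely many
fixed linear combinations of components of $X_t$, finitely many of their lags,
and positive integer powers of $t$. No nontrivial combination of its
predictors may vanish for all $t$. We call the candidate \emph{balanced} if
$\sup_t\E\norm{y_{t+h}-Bx_t}^2<\infty$ for some $B$, and \emph{spurious}
otherwise.

\begin{proposition}\label{prop:varma}
Assume \eqref{eq:varma} and (C1). Every balanced admissible candidate
satisfies \eqref{eq:lin} and (C2)--(C4) with $d_*=1$, for a suitable $B$. For
every spurious admissible candidate, $\cN(\MSPE_h)\to\infty$, and
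$\rmric_h\to\infty$ in probability.
\end{proposition}

\begin{theorem}\label{thm:eff}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] Every candidate satisfies \eqref{eq:lin} and (C1)--(C4) with
$d_*=1$.
\item[(b)] The data satisfy \eqref{eq:varma} and (C1), every candidate is
admissible, and at least one is balanced.
\end{itemize}
Then, for every $h$ and every norm $\cN$, any minimizer $\hat\ell_h$ of
$\rmric_h$ satisfies $\Pr(\hat\ell_h\in M_2)\to1$.
\end{theorem}

As in \cite{HIT,DGG}, efficiency refers to the selected index under a fixed
data generating process. We make no claim of uniformity for roots that
approach the unit circle with $n$.

\section{Examples: misspecified models with unit roots}\label{sec:ex}

In both examples $h=1$ and the innovations are standard Gaussian.

\subsection{An AR(1) model for an integrated moving average}

Let $y_1=\eta_1$ and $y_{t+1}=y_t+\eta_{t+1}-\vartheta\eta_t$ with
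$|\vartheta|<1$. Regress $y_{t+1}$ on $x_t=y_t$. Then $B=1$ and $d_1=1$, and
Theorem~\ref{thm:dec} gives
\begin{equation}\label{eq:ima}
 \MSPE_1=(1+\vartheta^2)(1+2/n)+o(n^{-1}).
\end{equation}
Compare this with the squared estimation error of the forecast. The identity
$2\sum_{t\le N}y_t\eps_t=y_n^2-y_1^2-\sum_{t\le N}\eps_t^2$ and the lemmas of
the Appendix yield
\[
 n\E\big[(\hat B_N-1)^2y_n^2\big]\longrightarrow
 \E\left[\frac{W(1)^2\{(1-\vartheta)^2W(1)^2-1-\vartheta^2\}^2}
 {4(1-\vartheta)^2\big(\int_0^1W^2\big)^2}\right],
\]
where $W$ is a standard Brownian motion. This limit grows like
$(1-\vartheta)^{-2}$ as $\vartheta\uparrow1$. The variability index in
\eqref{eq:ima} stays below $4$. The covariance between the estimation error
and the future regression error removes the whole difference.

\subsection{A case where the MRIC and the BIC select the worse model}

Let $\eta_t\in\mathbb R^6$ and $c_t=\eta_{t,1}+\dots+\eta_{t,4}$. Put
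$\xi_t=(\eta_{t,5},\eta_{t,6})\T$ and $v_t=\xi_1+\dots+\xi_t$. The bivariate
response is
\[
 y_{t+1}=b\,c_t+\xi_{t+1}+\vartheta\xi_t,\qquad b\ne0,\quad\vartheta\ne0 .
\]
Model~1 uses the three cointegrated series $v_{t,1}$, $v_{t,2}$ and
$c_t-v_{t,1}-v_{t,2}$. Model~2 uses $\eta_{t,1},\dots,\eta_{t,4}$. Both omit
$\xi_t$, and both have $\MI_1=(1+\vartheta^2)I_2$. In Model~1 we have
$u_t=c_t$ and $z_t=v_t$, and $z_t$ is correlated with the error.
Theorems~\ref{thm:dec} and~\ref{thm:est} give the following values.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & predictors & $\VI_1$ & limit of $\widetilde{\VI}_1$
 & limit of $\widehat{\VI}_1$\rule{0pt}{3ex}\\
\hline
Model 1 & 3 & $5\,\MI_1$ & $3\,\MI_1$ & $5\,\MI_1$\\
Model 2 & 4 & $4\,\MI_1$ & $4\,\MI_1$ & $4\,\MI_1$\\
\hline
\end{tabular}
\end{center}
For large $n$, Model~2 predicts every nonzero linear combination of the
responses strictly better. With probability tending to one, criterion
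\eqref{eq:old} selects Model~1. So does the BIC, because the two matrices
$\RSS_N$ differ by $O_p(1)$. The recursive MRIC selects Model~2.

\section{Proofs}\label{sec:proofs}

We use the coordinates of (C3) and write
\[
 D_n=\diag\big(n^{1/2}I,(n^{d_i})_i\big),\qquad \rho_n=n^{1-d_*},\qquad
 S_t=\sum_{j\le t}x_j\eps_j\T,
\]
\[
 \Delta_t=(\hat B_t-B)\T=V_t^{-1}S_t,\qquad Q_t=S_t\T V_t^{-1}S_t,
\]
\[
 r_t=y_{t+h}-\hat B_{t-1}x_t=\eps_t-\Delta_{t-1}\T x_t,\qquad
 L_{t,s}=x_t\T V_{t-s}^{-1}x_{t-s}.
\]
Note that $\rho_nn^{-1/2}\to0$ and that
$\RSS_t=\sum_{j\le t}\eps_j\eps_j\T-Q_t$. Lemmas~\ref{lem:mom}
and~\ref{lem:inv} and H\"older's inequality give, uniformly in $n/4\le t\le n$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
 n^{1/2}D_n^{-1}x_t=O_L(1),\qquad D_nV_t^{-1}D_n=O_L(1),\\
 \rho_n^{-1}D_n^{-1}S_t=O_L(1),\qquad r_t-\eps_t=O_L(\rho_nn^{-1/2}).
\end{gathered}
\end{equation}
Removing a fixed number of terms does not affect the limits of the normalized
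$V_n$ and $S_n$. Hence Lemma~\ref{lem:weak} and uniform integrability give the
following fact.
\begin{quote}
(U) Consider the first three normalized quantities in \eqref{eq:bounds},
together with $\eps_t$, $r_t$ and $\eta_{t+h}$, at $t=n-s$ for finitely many
fixed $s\ge0$. The expectation of any fixed polynomial in their entries
converges to the expectation under the joint limit law.
\end{quote}

\subsection{Proof of Theorem~\ref{thm:dec}}

We establish four propositions, all under the assumptions of
Theorem~\ref{thm:dec}.

\begin{proposition}\label{prop:rec}
Let
$Y_n=nL_{n,0}\eps_n\eps_n\T
+\sum_{s=1}^{h-1}nL_{n,s}(\eps_n\eps_{n-s}\T+\eps_{n-s}\eps_n\T)$. Then
\[
 e_ne_n\T=\RSS_n-\RSS_{n-1}+n^{-1}Y_n+O_L(\rho_nn^{-3/2}).
\]
\end{proposition}

\begin{proof}
We have $V_t\Delta_t=V_{t-1}\Delta_{t-1}+x_t\eps_t\T=V_t\Delta_{t-1}+x_tr_t\T$,
so
\begin{equation}\label{eq:update}
 \Delta_t-\Delta_{t-1}=V_t^{-1}x_tr_t\T .
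\end{equation}
Evaluate the sum of squares of the first $t$ pairs at $\hat B_{t-1}$. By the
normal equations,
\[
 \RSS_{t-1}+r_tr_t\T
 =\RSS_t+(\Delta_t-\Delta_{t-1})\T V_t(\Delta_t-\Delta_{t-1}).
\]
Also $e_t=r_t+(\Delta_{t-1}-\Delta_{t-h})\T x_t$. By \eqref{eq:update}, these
two relations become
\begin{equation}\label{eq:alg}
 \RSS_t-\RSS_{t-1}=(1-L_{t,0})r_tr_t\T,\qquad
 e_t=r_t+\sum_{s=1}^{h-1}L_{t,s}r_{t-s}.
\end{equation}
Now expand $e_ne_n\T$. By \eqref{eq:bounds}, $L_{n,s}=O_L(n^{-1})$, so the
products of two such factors are $O_L(n^{-2})$. In the terms with one such
factor, replacing $r$ by $\eps$ costs $O_L(\rho_nn^{-3/2})$.
\end{proof}

\begin{proposition}\label{prop:lev}
We have $\E Y_n\to\VI_h$, where $\VI_h$ is formed from \eqref{eq:C}.
Moreover, Theorem~\ref{thm:dec}(ii) holds.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:weak}, jointly with the errors, $nL_{n,s}$ converges in law
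to
\[
 (u_0^\circ)\T R^{-1}u_{-s}^\circ+\zeta_0\T\cV^{-1}\zeta_s .
\]
The second term is independent of $\{\eps_t^\circ\}$. The first claim follows
from (U).

Let $V_n^z$ be the $z$ block of $V_n$. By the determinant lemma,
\[
 \E[\log\det V_n^z-\log\det V_{n-1}^z]
 =\E\log\{1+z_n\T(V_{n-1}^z)^{-1}z_n\}=\frac{\kappa_0+o(1)}{n}.
\]
The last step uses Lemma~\ref{lem:weak} and the bounds \eqref{eq:bounds}, which
pass to principal submatrices. Summation gives
$\E\log\det V_n^z=\{\kappa_0+o(1)\}\log n$. On the other hand, the normalized
matrix $V_n^z$ and its inverse are $O_L(1)$, so
$\E\log\det V_n^z=2\sum_id_i\log n+O(1)$. Thus $\kappa_0=2\sum_id_i$. The same
argument applies to any subvector of $z_t$.

If each component has a single frequency, then $\cV$ is block diagonal with
one block for each frequency. It suffices to treat one block, of frequency
$\theta$. Multiplying $W_\theta$ by $e^{\ii s\theta}$ preserves its law and
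leaves $\cV$ unchanged, and it maps $(\zeta_0,\zeta_s)$ to
$(\zeta_{-s},\zeta_0)$. Hence $\kappa_s=\kappa_{-s}$. Since
$\zeta_s+\zeta_{-s}=2\cos(s\theta)\zeta_0$, we obtain
$\kappa_s=\kappa_0\cos(s\theta)$ for this block.
\end{proof}

The next proposition is the main step. The Cauchy--Schwarz inequality bounds
the covariance between the estimation error and the future error only by
$O(\rho_nn^{-1/2})$. We need its limit on the smaller scale $\rho_n^2/n$.

\begin{proposition}\label{prop:exist}
The sequence $n\rho_n^{-2}\E[Q_n-Q_{n-1}]$ has a finite limit $\Omega$.
\end{proposition}

\begin{proof}
Let $F_n=\Delta_{n-1}\T x_n$. By \eqref{eq:alg},
\[
 Q_n-Q_{n-1}=F_n\eps_n\T+\eps_nF_n\T-F_nF_n\T+L_{n,0}r_nr_n\T .
\]
The sequence $\rho_n^{-2}$ converges, to $1$ or to $0$. By (U), the
expectations of the last two terms converge after multiplication by
$n\rho_n^{-2}$. It remains to treat $\E[F_n\eps_n\T]$. Since
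$F_n=O_L(\rho_nn^{-1/2})$ and $\sum_{k>n/2}\norm{\Phi_k}=o(n^{-1})$,
\begin{equation}\label{eq:cross1}
 \E[F_n\eps_n\T]=\sum_{-h\le k\le n/2}\E[F_n\eta_{n-k}\T]\Phi_k\T+o(n^{-1}).
\end{equation}

For $k$ in this range put $H_{n,k}=x_n\eta_{n-k}\T-\Psi_k$. By \eqref{eq:lin},
$H_{n,k}$ has conditional mean zero given $\{\eta_j:j<n-k\}$. The matrix
$\Delta_{n-k-h-1}$ is a function of these innovations, so
$\E[\Delta_{n-k-h-1}\T H_{n,k}]=0$. We write $\Delta_{n-1}-\Delta_{n-k-h-1}$
as a sum of the increments \eqref{eq:update} and obtain the exact identity
\begin{equation}\label{eq:cross2}
 \E[F_n\eta_{n-k}\T]=\E[\Delta_{n-1}]\T\Psi_k
 +\sum_{s=1}^{k+h}\E\big[r_{n-s}x_{n-s}\T V_{n-s}^{-1}H_{n,k}\big].
\end{equation}

Because $\Psi_k=\E[x_n\eta_{n-k}\T]$, we have $n^{1/2}D_n^{-1}H_{n,k}=O_L(1)$
uniformly in $k$. By \eqref{eq:bounds}, each expectation in the sum over $s$ is
bounded by $C/n$, uniformly in $k$ and $s$. For fixed $k$ and $s$, it converges
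after multiplication by $n$, by (U). Since $\sum_k(k+h)\norm{\Phi_k}<\infty$,
dominated convergence shows that $n$ times the total contribution of these
sums to \eqref{eq:cross1} converges. The same is then true with the factor
$n\rho_n^{-2}$.

The first term of \eqref{eq:cross2} contributes, after multiplication by
$n\rho_n^{-2}$,
\[
 \E[\rho_n^{-1}D_n\Delta_{n-1}]\T\;
 \Big\{n\rho_n^{-1}D_n^{-1}\sum_{0\le k\le n/2}\Psi_k\Phi_k\T\Big\}.
\]
The first factor converges by (U), and the second by Lemma~\ref{lem:mom}(c).
\end{proof}

\begin{proposition}\label{prop:ident}
If $d_*=1$, then $\Omega=0$. If $d_*<1$, then
$\Omega=(2-2d_*)\Lambda\T\E[\cV^{-1}]\Lambda$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:exist} states that
$\E[Q_n-Q_{n-1}]=n^{1-2d_*}\{\Omega+o(1)\}$. Sum this relation from a large
fixed index. If $d_*=1$, we get $\E Q_n=\{\Omega+o(1)\}\log n$. But
$\E Q_n=O(1)$ by \eqref{eq:bounds}, so $\Omega=0$. If $d_*<1$, we get
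$\rho_n^{-2}\E Q_n\to\Omega/(2-2d_*)$. By (U) and the last statement of
Lemma~\ref{lem:weak}, the same sequence converges to
$\Lambda\T\E[\cV^{-1}]\Lambda$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:dec}}
By (C2), $\E[\eps_n\eps_n\T]=\MI_h+o(n^{-1})$. Also
$\RSS_n-\RSS_{n-1}=\eps_n\eps_n\T-(Q_n-Q_{n-1})$. Hence
Propositions~\ref{prop:rec}--\ref{prop:exist} give
\[
 \MSPE_h-\MI_h=n^{-1}\{\VI_h+o(1)\}-n^{1-2d_*}\{\Omega+o(1)\}.
\]
Parts (i) and (iii) follow from Proposition~\ref{prop:ident}. Part (ii) was
proved in Proposition~\ref{prop:lev}. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Here $\rho_n=1$. Lemma~\ref{lem:mom}(a) and (C2) give
$\sum_{t\le N}\eps_t\eps_t\T=N\,\MI_h+O_L(n^{1/2})$. Since $Q_N=O_L(1)$, the
claim for $\widehat{\MI}_h$ follows.

By Proposition~\ref{prop:rec},
\begin{equation}\label{eq:logavg}
 \widehat{\VI}_h=\frac1{\log(N/n_0)}\sum_{t=n_0+1}^N\frac{Y_t}{t}+o_p(1).
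\end{equation}
The mean of this weighted average tends to $\VI_h$ by
Proposition~\ref{prop:lev}. To bound its variance, we show that the
covariances between entries of $Y_t$ and of $Y_T$ tend to zero when
$t\to\infty$ and $T/t\to\infty$.

Replace $\eta_1,\dots,\eta_{t+h}$ by independent copies, and mark the
resulting quantities by a prime. Then $Y_T'$ has the law of $Y_T$ and is
independent of $Y_t$. By \eqref{eq:psi} and (C3).1,
\[
 \max_{j\le T}T^{1-2d_i}\E(z_{j,i}-z_{j,i}')^2\le C\frac{t+h}{T},\qquad
 \frac1T\sum_{j\le T}\E\norm{u_j-u_j'}^2\le C\frac{t+h}{T}.
\]
For fixed $s$, the differences $u_{T-s}-u_{T-s}'$ and $\eps_{T-s}-\eps_{T-s}'$
tend to zero in $L^2$. Thus the normalized predictors, the normalized design
matrices and the errors in $Y_T$ all change by $o_p(1)$. The normalized
inverses are tight, so $Y_T-Y_T'=o_p(1)$. As $Y_T=O_L(1)$, the convergence
also holds in $L^2$. The covariances are at most
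$\norm{Y_t}_2\norm{Y_T-Y_T'}_2$, which tends to zero.

Fix $A\ge2$. In the variance of the average in \eqref{eq:logavg}, the pairs
with $t\le T\le At$ contribute $O(\log A/\log(N/n_0))$. The pairs with $T>At$
contribute an amount whose upper limit tends to zero as $A\to\infty$. This
proves the consistency of $\widehat{\VI}_h$.

Finally consider \eqref{eq:mom}. Uniformly in $t\le N$, we have
$\hat\eps_t-\eps_t=O_L(n^{-1/2})$ and $x_t\T V_N^{-1}x_t=O_L(n^{-1})$. The limit
of the normalized design is block diagonal. Therefore
\[
 \widetilde{\VI}_1=\frac1N\sum_{t\le N}(u_t\T R^{-1}u_t)\eps_t\eps_t\T
 +\sum_{t\le N}\{z_t\T(V_N^z)^{-1}z_t\}\eps_t\eps_t\T+o_p(1).
\]
In the first sum we may substitute the stationary versions. By the ergodic
theorem it converges to the first term of \eqref{eq:C} with $s=0$. For the
second sum we claim that
\[
 \sum_{t\le N}N^{-d_i-d_j}z_{t,i}z_{t,j}(\eps_t\eps_t\T-\MI_1)=o_p(1).
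\]
By \eqref{eq:approx} and H\"older's inequality, it suffices to prove this with
the normalized $z_t$ replaced by its step approximation $z_t^M$, for fixed
$M$. The sum is then a finite combination, with tight coefficients, of
averages $N^{-1}\sum e^{\ii\omega t}(\eps_t\eps_t\T-\MI_1)$ over intervals.
These tend to zero by Lemma~\ref{lem:mom}(a), which proves the claim. Since
$\sum_{t\le N}z_t\T(V_N^z)^{-1}z_t=\dim z_t$, the second sum converges to
$(\dim z_t)\MI_1$. Comparison with $\kappa_0=2\sum_id_i$ completes the proof.
\qed

\subsection{Proofs of Proposition~\ref{prop:varma} and
Theorem~\ref{thm:eff}}

\begin{proof}[Proof of Proposition~\ref{prop:varma}]
Expand $A(z)^{-1}A_1(z)$ in partial fractions. Every linear combination of the
predictors and of the components of $y_{t+h}$ has the form
\[
 f_t=p_f(t)+\sum_{k=-h}^{t-1}\psi_k\T\eta_{t-k},\qquad
 \psi_k=\sum_{j\ge0}k^ja^{(j)}(k)+O(\varrho^k).
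\]
Here $p_f$ is a polynomial, $\varrho<1$, and the $a^{(j)}$ are finitely many
trigonometric polynomials, uniquely determined by $f$. Define the order of $f$
as the largest of the following numbers: $0$; $j+1$ for each $a^{(j)}\ne0$;
and $\deg p_f+1/2$ if $p_f\ne0$. The processes of order at most $d$ form a
linear space. The second moment of $f_t$ is bounded exactly when the order is
at most $1/2$.

\emph{The predictors.} Build a basis of their span by successive extension
through the orders $0,\frac12,1,\frac32,\dots$. The elements of order $0$ form
$u_t$, and $R\succ0$ by linear independence. At order $1/2$ exactly one
element is added, and we take it to be the intercept. Elements of order
$d\ge1$ have the form in (C3).2. Their leading pairs are independent, since
otherwise a nontrivial combination of them would have lower order. This gives
(C3) with $d_*=1$, apart from the orthogonality condition.

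Now apply the same construction to the span of the centred predictors. It
gives $\Psi_k=U\check\Psi_k$ for a fixed matrix $U$, where $\check\Psi_k$
satisfies the condition of Remark~\ref{rem:doubling}. Since
$G_n=U\check G_nU\T$, (C4) holds.

\emph{Balanced candidates.} After adjusting the intercept, all components of
$y_{t+h}-Bx_t$ have order $0$. Subtracting their population projection on
$u_t$ gives the orthogonality in (C3).1. The coefficients decay geometrically,
so (C2) holds.

\emph{Spurious candidates.} For some component $j$, the smallest order of
$y_{t+h,j}-b\T x_t$ over all $b$ is some $d\ge1$. Let $f_t$ attain it. Replacing
the $j$-th response by $f_t$ changes neither residuals nor forecast errors.
The terms of $f_t$ with $k<0$ are $O_L(1)$, which is negligible on the scale
$n^{d-1/2}$. Without them, the extended vector $(x_t\T,f_t)\T$ satisfies (C3)
with a zero error process, because minimality makes the leading pair of $f_t$
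independent of those of the predictors of order $d$. It satisfies (C4) by the
argument above.

Apply Lemmas~\ref{lem:mom}--\ref{lem:inv} to the extended vector. The quantity
$n^{-2d}(\RSS_n)_{jj}$ is a Schur complement in its normalized design matrix.
It therefore converges in law, with all moments, to an almost surely positive
variable $\mathcal R$. Likewise
\[
 n^{1/2-d}r_{n,j}
 =n^{1/2-d}\Big(f_n-x_n\T V_{n-1}^{-1}\sum_{t<n}x_tf_t\Big)
\]
converges in law with all moments. Let $c$ be its limiting second moment.

The identities \eqref{eq:alg} are algebraic and remain valid. With
$L_{n,s}=O_L(n^{-1})$, they show that $e_{n,j}^2$ and
$(\RSS_n-\RSS_{n-1})_{jj}$ both equal $r_{n,j}^2+O_L(n^{2d-2})$. Summing
expectations gives $c=2d\E\mathcal R>0$. Hence
$(\MSPE_h)_{jj}\sim cn^{2d-1}\to\infty$. The same estimate gives
$(\widehat{\VI}_h)_{jj}=O_p(n^{2d-1})$. As $\alpha_n/n\to0$, the $(j,j)$ entry
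of the matrix in \eqref{eq:crit}, divided by $n^{2d-1}$, converges in law to
$\mathcal R$. All norms on $w\times w$ matrices are equivalent, so both
divergence statements follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
In case (b), Proposition~\ref{prop:varma} shows that spurious candidates lie
outside $M_2$ and are selected with probability tending to zero. We may
discard them, and case (a) remains.

By convexity, each candidate has a finite directional derivative
\[
 g(\ell)=\lim_{\delta\downarrow0}\delta^{-1}
 \{\cN(\MI_h(\ell)+\delta\,\VI_h(\ell))-\cN(\MI_h(\ell))\}.
\]
Theorems~\ref{thm:dec} and~\ref{thm:est}, the triangle inequality and
\eqref{eq:pen} give
\begin{align*}
 \cN(\MSPE_h(\ell))&=\cN(\MI_h(\ell))+n^{-1}\{g(\ell)+o(1)\},\\
 \rmric_h(\ell)&=\cN(\MI_h(\ell))+(\alpha_n/n)\{g(\ell)+o_p(1)\}.
\end{align*}
Let $M_1$ be the set of minimizers of $\cN(\MI_h(\ell))$. By the first line,
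$M_2$ is the set of minimizers of $g$ over $M_1$. By the second line, for
$\ell\in M_2$ and $k\notin M_2$ we have
$\Pr\{\rmric_h(\ell)<\rmric_h(k)\}\to1$. There are finitely many such pairs.
\end{proof}

\appendix
\section{Technical lemmas}\label{app}

Throughout we assume \eqref{eq:lin} and (C1)--(C4). We write
$\Lambda_x=(0,\Lambda\T)\T$, with zero rows for the block $u_t$.

\begin{lemma}\label{lem:mom}
Let $q\ge2$.
\begin{itemize}
\item[(a)] Let $f_1,\dots,f_n$ be scalar affine functions of the innovations,
and let $g_t=\sum_{k=-h}^{t-1}c_k\T\eta_{t-k}$. Then
$\norm{f_t}_q\le C\norm{f_t}_2$ and
\[
 \Big\lVert\sum_{t\le n}(f_tg_t-\E f_tg_t)\Big\rVert_q
 \le C\Big(\sum_k\norm{c_k}\Big)\Big(\sum_{t\le n}\E|f_t|^2\Big)^{1/2}.
\]
\item[(b)] $\max_{t\le n}\norm{D_n^{-1}x_t}_q=O(n^{-1/2})$ and
$D_n^{-1}(S_n-\E S_n)=O_L(1)$.
\item[(c)] Both $\rho_n^{-1}D_n^{-1}\E S_n$ and
$n\rho_n^{-1}D_n^{-1}\sum_{0\le k\le n/2}\Psi_k\Phi_k\T$ converge to
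$\Lambda_x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Stack the innovations in a vector $\eta$. The inequalities of Burkholder
and Minkowski give $\lVert b\T\eta\rVert_q\le C\norm b$. Applied twice, they
give $\lVert\eta\T A\eta-\tr A\rVert_q\le C\norm A_F$. These are the bounds of
Whittle \cite{Whi}, here for independent vectors. Write $f=\E f+A_f\eta$ and
$g=A_g\eta$. Young's inequality gives $\norm{A_g}\le\sum_k\norm{c_k}$. Now use
\[
 \lVert A_g\T\E f\rVert\le\norm{A_g}\norm{\E f},\qquad
 \lVert A_f\T A_g\rVert_F\le\norm{A_g}\norm{A_f}_F,
\]
together with $\E\norm f^2=\norm{\E f}^2+\norm{A_f}_F^2$.

(b) By (C3), $\E\norm{u_t}^2\le C$ and $\E z_{t,i}^2\le Ct^{2d_i-1}$. Apply
(a).

(c) Both matrices have the form
$n\rho_n^{-1}D_n^{-1}\sum_{k\ge0}w_{n,k}\Psi_k\Phi_k\T$, with
$w_{n,k}=(1-k/n)_+$ or $w_{n,k}=1_{\{k\le n/2\}}$. In both cases
$|1-w_{n,k}|\le2k/n$. By the orthogonality in (C3).1, the $u$ rows of the sum
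are $O(n^{-1})$, so they vanish after normalization. For row $i$ of the $z$
block the normalizing factor is $n^{d_*-d_i}$. A nonconstant component has
$d_i\ge d_*$, and $\norm{\psi_{k,i}}\le C\max(1,n^{d_i-1})$ for $k\le n$.
Since $d_*\le1$, it follows that
\begin{equation}\label{eq:psi}
 \max_{k\le n}n^{d_*-d_i}\norm{\psi_{k,i}}\le C .
\end{equation}
This also holds for the constant, whose coefficients vanish. Dominated
convergence gives the limit $\Lambda$.
\end{proof}

Limit laws of the following type are classical for unstable autoregressions
\cite{CW}. We need them jointly with the last observations.

\begin{lemma}\label{lem:weak}
For every fixed $J$, the following converge jointly in law:
\[
 D_n^{-1}V_nD_n^{-1}\Rightarrow\diag(R,\cV),\qquad
 \rho_n^{-1}D_n^{-1}S_n\Rightarrow\mathcal S,
\]
\[
 \big(u_{n-s},(n^{1/2-d_i}z_{n-s,i})_i,\eps_{n-s},\eta_{n+h-s}\big)_{s=0}^J
 \Rightarrow\big(u_{-s}^\circ,\zeta_s,\eps_{-s}^\circ,\eta_{h-s}\big)_{s=0}^J .
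\]
Here $\mathcal S$ is a random matrix, and $(\cV,\mathcal S,(\zeta_s)_s)$ is
independent of $(u_{-s}^\circ,\eps_{-s}^\circ,\eta_{h-s})_s$. If $d_*<1$, then
$\mathcal S=\Lambda_x$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mom}(a) gives $n^{-1}\sum_{t\le n}u_tu_t\T\to R$ in $L^2$.
Together with \eqref{eq:psi}, it shows that the off-diagonal block of the
normalized design is $O_L(\rho_nn^{-1/2})$, hence negligible. In view of
Lemma~\ref{lem:mom}(b,c), it suffices to prove the joint convergence with
$D_n^{-1}(S_n-\E S_n)$ in place of $\rho_n^{-1}D_n^{-1}S_n$. The statement for
$d_*<1$ follows because $\rho_n\to\infty$.

\emph{Step 1: approximation.} Fix $M$ and let
$I_b=\{t:(b-1)/M<t/n\le b/M\}$ for $1\le b\le M$. Define
\[
 \xi_{\theta,b}=n^{-1/2}\sum_{j\in I_b}e^{\ii\theta(n-j)}\eta_j,
\]
\[
 U_{\theta,b,i}=\nu_i(b/M)^{d_i-1/2}1_{\{\theta=0\}}
 +\sum_{c<b}\Big(\frac{b-c}{M}\Big)^{d_i-1}a_{i,\theta}\T\xi_{\theta,c}.
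\]
For $t\in I_b$ put $z_t^M=\sum_\theta e^{\ii\theta(t-n)}U_{\theta,b}$. Then
\begin{equation}\label{eq:approx}
 \lim_{M\to\infty}\limsup_{n\to\infty}\max_{t\le n}
 \norm{n^{1/2-d_i}z_{t,i}-z_{t,i}^M}_2=0 .
\end{equation}
For the constant this is exact. For the other components, the $o(1)$ terms in
(C3).2 and the term $k=0$ contribute $o(1)$ uniformly in $t$, because
$2d_i-1>0$. What remains is the replacement of $r^{d_i-1/2}$, and of the kernel
$(r-v)^{d_i-1}1_{\{v<r\}}$, by step functions, at $r=t/n$ and $v=j/n$. The first
function is uniformly continuous, and so is the kernel on $r-v\ge\delta$. On
$0<r-v<\delta$, the kernel and its step version each contribute a variance of
at most $C(\delta+1/M)^{2d_i-1}$. This proves \eqref{eq:approx}.

Let $u_t^M$ and $\eps_t^M$ be obtained by deleting all lags $k>M$. We make
three substitutions:
\begin{itemize}
\item the normalized $z_t$ is replaced by $z_t^M$ everywhere;
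\item $u_t\eps_t\T$ is replaced by $u_t^M(\eps_t^M)\T$ in the centred sum
$S_n-\E S_n$;
\item $u_{n-s}$ and $\eps_{n-s}$ are replaced by their truncations.
\end{itemize}
The resulting $L^1$ error tends to zero as $n\to\infty$ and then
$M\to\infty$. For the design matrix this follows from \eqref{eq:approx} and
the Cauchy--Schwarz inequality. For the centred sums it follows from
Lemma~\ref{lem:mom}(a), with the approximation error in the role of $f_t$.

\emph{Step 2: fixed $M$.} The averages $n^{-1}\sum_{t\in I_b}e^{\ii\omega t}$
vanish in the limit unless $\omega$ is a multiple of $2\pi$. Hence, with
errors that tend to zero in $L^1$,
\[
 \frac1n\sum_{t\le n}z_t^M(z_t^M)\T
 =\frac1M\sum_{b,\theta}U_{\theta,b}U_{\theta,b}^*+o(1).
\]
Shifting the summation index in each lag of $\eps_t$ gives likewise
\[
 n^{-1/2}\sum_{t\le n}z_t^M\eps_t\T
 =\sum_{b,\theta}U_{\theta,b}\,\xi_{\theta,b}^*
  \Big(\sum_k\Phi_ke^{\ii k\theta}\Big)\T+o(1).
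\]
Also $z_{n-s}^M=\sum_\theta e^{-\ii s\theta}U_{\theta,M}$ for large $n$.

The vectors $\xi_{\theta,b}$ and the centred sum
$n^{-1/2}\sum_t\{u_t^M(\eps_t^M)\T-\E[u_t^M(\eps_t^M)\T]\}$ are normalized sums
of a finitely dependent array with bounded moments and convergent
covariances. The central limit theorem for such arrays gives a joint Gaussian
limit. In it, $\xi_{\theta,b}$ becomes $W_\theta(b/M)-W_\theta((b-1)/M)$.
Deleting a fixed number of final summands does not change this limit, so it is
independent of any fixed number of final innovations. The means subtracted in
the centred sums converge by uniform integrability. Thus all the
approximations converge jointly in law, with the stated independence.

\emph{Step 3: $M\to\infty$.} By Steps 1 and 2, the laws of the original
quantities form a Cauchy sequence in the Prokhorov metric. They therefore
converge, and their limit is the limit as $M\to\infty$ of the laws found in
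Step~2. Independence is preserved under weak limits. The kernel estimate of
Step~1 and the It\^o isometry identify the limits of the design and of the
final predictors as $\cV$ and $\zeta_s$.
\end{proof}

The use of small-ball estimates and a covering of the sphere in the next proof
follows Findley and Wei \cite{FW}. Dividing the sample into a fixed number of
long blocks lets us treat all orders and frequencies together.

\begin{lemma}\label{lem:inv}
We have $D_nV_n^{-1}D_n=O_L(1)$. Consequently $\cV$ is almost surely positive
definite, and $\cV^{-1}$ has all moments.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound free of the dimension.} Let $X=\sum_jA_j\eta_j$ be a
finite sum with values in a Euclidean space, and let
$\sigma^2=\sum_j\norm{A_j}_F^2>0$. We claim that
\begin{equation}\label{eq:small}
 \sup_c\Pr(\norm{X-c}\le\delta\sigma)\le C\delta^{\gamma/4},\qquad\delta>0,
\end{equation}
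where $C$ depends only on the law of $\eta_1$. We may take $\sigma=1$ and
$\delta<1$.

Suppose first that $X$ is scalar. If some $\norm{A_j}\ge\delta^{1/2}$,
condition on the other innovations and use (C1). Otherwise
$\sum_j\norm{A_j}^3\le\delta^{1/2}$, and we use the Berry--Esseen theorem. In
both cases the probability is at most $C\delta^{\gamma/2}$.

In general, let $g$ be an independent standard Gaussian vector. Put
$H=\sum_jA_jA_j\T$, which has trace one. For $\tau>0$,
\[
 \Pr(g\T Hg\le\tau)\le e\,\E e^{-g\T Hg/\tau}
 =e\det(I+2H/\tau)^{-1/2}\le e\,\tau^{1/2}.
\]
Take $\tau=\delta^{1/2}$ and apply the scalar bound conditionally on $g$. This
gives
\[
 \Pr(|g\T(X-c)|\le\delta)\le e\,\delta^{1/4}+C\delta^{3\gamma/8}.
\]
The left side is at least $\frac12\Pr(\norm{X-c}\le\delta)$, which proves
\eqref{eq:small}.

\emph{Step 2: one direction.} By Lemmas~\ref{lem:mom} and~\ref{lem:weak},
$\E[D_n^{-1}V_nD_n^{-1}]\to\diag(R,\E\cV)$. This limit is positive definite.
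Indeed, $v\T\E[\cV]v=0$ forces $\sum_iv_i\nu_ir^{d_i-1/2}=0$ and
$\sum_iv_ia_{i,\theta}r^{d_i-1}=0$ on $(0,1)$, for every $\theta$. Distinct
powers are linearly independent, so (C3).2 gives $v=0$.

Fix a unit vector $v\in\mathbb R^m$. Put $b=D_n^{-1}v$ and
$f=(b\T x_t)_{t\le n}$. For large $n$ we have $\E\norm f^2\ge c_0^2>0$,
uniformly in $v$. Set $\tau^2=\E\norm{f-\E f}^2$, so that
$\tau^2\le n\,b\T G_nb$.

Take $M\ge2$ consecutive blocks of length $l=\lfloor n/M\rfloor$. Given the
earlier innovations, the part of $f$ in one block is a constant vector plus a
sum as in Step~1, with
\[
 \sigma^2=\sum_{j=1}^lb\T G_jb\ge\frac l2\,b\T G_{\lceil l/2\rceil}b
 \ge c_M\tau^2 .
\]
The last inequality holds for large $n$, uniformly in $v$, by iterating (C4).

If $\tau\ge\delta^{1/2}$, successive conditioning and \eqref{eq:small} give
$\Pr(\norm f\le\delta)\le C_M\delta^{M\gamma/8}$. Suppose instead that
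$\tau<\delta^{1/2}$, so that $\norm{\E f}^2\ge c_0^2-\delta$. For small
$\delta$, the event $\norm f\le\delta$ then implies $\norm{f-\E f}\ge c_0/2$.
Lemma~\ref{lem:mom}(a) and Minkowski's inequality give
$\E\norm{f-\E f}^M\le C_M\tau^M$. By Markov's inequality the event has
probability at most $C_M\delta^{M/2}$.

Since $M$ is arbitrary, for each $k$ there are $C_k$ and $n_k$ such that
\begin{equation}\label{eq:dir}
 \sup_{\norm v=1}\Pr\big(v\T D_n^{-1}V_nD_n^{-1}v\le\delta^2\big)
 \le C_k\delta^k\qquad\text{for all }\delta>0,\ n\ge n_k .
\end{equation}

\emph{Step 3: all directions.} Let $\bar V=D_n^{-1}V_nD_n^{-1}$ and
$\delta<1$. Take a $\delta^2$-net of the unit sphere with at most
$(3/\delta^2)^m$ points. If $\lambda_{\min}(\bar V)\le\delta^2$ and
$\lVert\bar V\rVert\le\delta^{-2}$, then some point $v$ of the net satisfies
$\lVert\bar V^{1/2}v\rVert\le2\delta$. By \eqref{eq:dir} and the bound
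$\bar V=O_L(1)$,
\[
 \Pr\{\lambda_{\min}(\bar V)\le\delta^2\}\le C_k\delta^{k-2m},\qquad n\ge n_k .
\]
As $k$ is arbitrary, integration proves the first assertion. The same tail
bound passes to the weak limit, which proves the second.
\end{proof}

\end{document}
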